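# Covariance query lower bounds and almost-linear-time transcription for Gaussian chance constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transcriptions of a $d$-dimensional Gaussian chance constraint trade computational cost against conservatism. This work bounds that trade-off for arbitrary covariance matrices, with cost measured by the number of off-diagonal entries read. For $1\le\Gamma\le d/4$, an estimate that never falls below the failure risk and exceeds it by a factor at most $\Gamma$ needs $\Theta(d^2/\Gamma)$ entries. If a small probability of error is allowed, $\Omega(d/\Gamma)$ entries are necessary, and $d^{1+\varepsilon}/\Gamma$ suffice for fixed $\varepsilon>0$, large $d$ and $\Gamma\ge d^\varepsilon$. The same construction computes, with high probability and within a factor $1+\varepsilon$, the optimal common safety factor for any target risk up to $1/4$, as well as the expected maximum of any centred Gaussian vector. For large $d$ it uses $d^{1+\varepsilon}$ exact real operations. The results are asymptotic and do not give bounded conservatism in almost linear time.

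**Keywords:** Multi-dimensional Gaussian constraints · Failure risk estimation · Query complexity · Gaussian maxima

## 1 Introduction

A trajectory designed under uncertainty must meet many constraints at once. After linearisation, they form a Gaussian vector whose dimension $d$ grows with the number of stages. The probability that some constraint fails depends on all $d(d-1)/2$ correlations, and a solver may need to evaluate it many times.

Caleb, Armellin and Lizy-Destrez [1] propose a first-order transcription of cost $\mathcal O(d)$, a $d$-th order risk estimate of cost $\mathcal O(d^2)$, and a spectral radius transcription of cost $\mathcal O(d^3)$. They rank these by conservatism, and observe conservatism below 10 for the $d$-th order estimate in random tests with $d\le25$. Sampling methods [2–5] can be made arbitrarily accurate, but work from a factorisation of the whole covariance.

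These results leave open how much conservatism a given cost makes unavoidable. A method of nearly linear cost sees a vanishing fraction of the covariance, and it is not evident that it can do much better than ignoring the correlations.

In this work, we show that the answer depends on the guarantee required. Among methods that are always safe, those of linear cost cannot improve on Boole's inequality by more than a constant factor in the worst case. A method that may err with small probability can instead find a nearly optimal safety margin in almost linear time. Constructing such a method is the main contribution. We know of no published method with this guarantee for unstructured covariances.

Section 2 fixes the notation and reviews earlier methods. Section 3 gives the lower bounds and Section 4 the constructions. Section 5 compares them with the methods of [1], and Section 6 concludes.

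## 2 Background

Let $\boldsymbol y\sim\mathcal N(\bar{\boldsymbol y},\boldsymbol\Sigma)$ in $\mathbb R^d$, with standard deviations $\sigma_i>0$. The covariance may be singular. Put $r_i=-\bar y_i/\sigma_i$ and $\xi_i=(y_i-\bar y_i)/\sigma_i$. Let $C$ be the correlation matrix and $Q$ the standard Gaussian upper tail. The failure risk is
$$\beta_{\rm R}=1-\mathbb P(\boldsymbol y\preceq\boldsymbol 0)=\mathbb P(\exists i:\ \xi_i>r_i).$$
For a target risk $\beta$, the *optimal safety factor* is
$$\kappa^*=\min\{\kappa:\ \mathbb P(\max_i\xi_i>\kappa)\le\beta\}.$$
Given $\boldsymbol\Sigma$, it is the least $\kappa$ for which $\bar{\boldsymbol y}+\kappa\boldsymbol\sigma\preceq\boldsymbol 0$ implies $\beta_{\rm R}\le\beta$.

The means and variances are given. A *query* reads one off-diagonal covariance entry, and queries may be adaptive. An *operation* is a query, an exact real arithmetic operation or comparison, an evaluation of $\sqrt{\cdot}$, $\exp$, $\ln$, $Q$ or $Q^{-1}$, or a uniform random draw. All counts are worst-case.

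A *Monte-Carlo estimator of ratio $\Gamma$* returns $\beta_{\rm T}\in[\beta_{\rm R},\Gamma\beta_{\rm R}]$ with probability at least $2/3$ on every input. It is *certified* if, in addition, $\beta_{\rm T}\ge\beta_{\rm R}$ with probability one. A safety factor $\kappa_{\rm T}$ is certified if $\kappa_{\rm T}\ge\kappa^*$ with probability one on every input. The conservatism metric of [1] is
$$\gamma=\frac{\beta_{\rm T}}{\beta_{\rm R}}\sqrt{\frac{1-\beta_{\rm R}^2}{1-\beta_{\rm T}^2}}.$$
It is within a factor $2/\sqrt3$ of $\beta_{\rm T}/\beta_{\rm R}$ when $\beta_{\rm R}\le\beta_{\rm T}\le1/2$.

### 2.1 Methods based on the marginals

Let $\Psi_d(r)=\mathbb P(\chi_d^2>r^2)$. The first-order transcription of [1] uses the factor $\Psi_d^{-1}(\beta)$. The $d$-th order estimate refines the associated risk bound using spherical shells whose radii are the ordered $r_i$. Boole's inequality gives the factor $Q^{-1}(\beta/d)$ and the estimate $\sum_iQ(r_i)$, of ratio $d$. All of these are always safe and make no query.

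### 2.2 Methods based on the covariance

Sequential conditioning [2] and minimax tilting [3] use a factorisation of $\boldsymbol\Sigma$. So does the Gaussian version [4] of the union estimator of Karp, Luby and Madras [5]. Linear cost has been obtained by replacing the law with a Vecchia approximation [6], whose accuracy depends on the covariance structure.

The expected maximum can be approximated in deterministic polynomial time within a constant factor [7, 8] and within $1+\varepsilon$ [9]. These algorithms use the entire input. An analogue of our result for a different quantity is the estimation of a metric spanning tree's weight from nearly linearly many distances [10].

## 3 Lower bounds for generic $d$-dimensional methods

All proofs are collected in the Appendix.

**Theorem 1 (Certified risk estimation).** *Let $1\le\Gamma\le d/4$. Every certified estimator of ratio $\Gamma$ makes at least $d^2/(192\,\Gamma)$ queries. With unrestricted computation, $d^2/\Gamma$ deterministic queries suffice.*

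**Theorem 2 (Certified transcription).** *Let $d\ge3$, $0<\beta\le1/4$ and $T\ge d$. For every certified safety factor computed with $T$ queries, there is a covariance on which, with probability at least $1/2$,*
$$\frac{\kappa_{\rm T}}{\kappa^*}\ge\frac{Q^{-1}(4\beta/d)}{Q^{-1}(\beta/\lceil32T/d\rceil)}.$$

For fixed $\beta$, this bound is $\Omega(\sqrt{\ln d})$ when $T=\mathcal O(d)$, and tends to $1/\sqrt\varepsilon$ when $T=d^{1+\varepsilon}$. Both theorems use the random-partition argument familiar from clustering with same-cluster queries [11].

**Proposition 1 (Monte-Carlo lower bounds).** *For $1\le\Gamma\le d/4$, a Monte-Carlo estimator of ratio $\Gamma$ makes at least $d/(18\,\Gamma)$ queries. For fixed $\beta\le1/4$, finding $\kappa_{\rm T}\in[\kappa^*,2\kappa^*]$ with probability $2/3$ takes $\Omega(d)$ queries.*

## 4 Almost-linear-time risk estimation and transcription

From now on $L=\ln d$, and $d$ is sufficiently large in terms of the fixed accuracy parameters. A quantity is *negligible*, written $\mathrm{negl}$, if it is at most $c_1e^{-c_2L^2}$, where $c_1,c_2>0$ depend only on those parameters.

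### 4.1 Risk estimation

The algorithms do not sample the whole Gaussian vector. They *reveal* selected coordinates, drawing each from its conditional law. Given the history, the hidden vector remains Gaussian, with mean and covariance given by the Schur complement formulas. A *copy* is a conditionally independent hidden vector with the current conditional law. It inherits the list of revealed coordinates.

A *step* is a reveal, a copy, or the evaluation of one entry of a current or earlier conditional mean or covariance. With $n$ coordinates on the list, a step costs $\mathcal O((n+1)^3)$ operations. Coordinates of zero conditional variance are never added to the list.

**Proposition 2 (Threshold test).** *Fix $\varepsilon,a\in(0,1)$. Let $X$ be a hidden Gaussian vector with $m\le d$ coordinates and variances at most 1. Let $M=\max_iX_i$, with $\max\emptyset=-\infty$. There is a test answering HIGH or LOW such that:*

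- *(a) $\mathbb P(\mathrm{HIGH},\ M\le0)$ is negligible;*
- *(b) $\mathbb P(\mathrm{LOW})\le2\,\mathbb P(M\le\varepsilon\sqrt L)+\mathrm{negl}$;*
- *(c) it takes at most $(m+1)d^a$ steps and other operations, and adds at most $d^a$ coordinates to any list.*

The test looks for violated constraints that come early, in a random order, among the violated constraints correlated with them. As in [5], most candidates are discarded after a short search. A few reveals make the conditional covariance nearly sparse, so each search is a smaller instance of the same test. The test then reveals surviving candidates, in the spirit of correlation rounding [12].

If candidates keep surviving, they must eventually point in many different directions. Lemma 1 in the Appendix shows that a violation is then almost certain. That lemma draws on the link between chaos and superconcentration developed by Chatterjee [13].

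**Theorem 3 (Almost-linear-time risk estimation).** *Fix $\varepsilon\in(0,1)$. For large $d$, there is an algorithm using at most $d^{1+\varepsilon}$ operations which, for every $\bar{\boldsymbol y}$ and $\boldsymbol\Sigma$, returns*
$$\beta_{\rm R}\le\beta_{\rm T}\le d^\varepsilon\beta_{\rm R}$$
*with probability at least $1-1/d$.*

The cost does not depend on how small $\beta_{\rm R}$ is. Subsampling then matches Proposition 1 up to a factor $\mathcal O(d^\varepsilon)$.

**Theorem 4 (Monte-Carlo trade-off).** *Fix $\varepsilon\in(0,1)$. For large $d$ and $d^\varepsilon\le\Gamma\le d/4$, there is a Monte-Carlo estimator of ratio $\Gamma$ making at most $d^{1+\varepsilon}/\Gamma$ queries.*

### 4.2 Transcription

**Theorem 5 (Nearly optimal transcription).** *Fix $\varepsilon\in(0,1)$. For large $d$, each of the following can be computed in $d^{1+\varepsilon}$ operations, with probability at least $1-1/d$:*

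- *(i) for every covariance and every $0<\beta\le1/4$, a factor with $\kappa^*\le\kappa_{\rm T}\le(1+\varepsilon)\kappa^*$;*
- *(ii) for every centred Gaussian vector in $\mathbb R^d$, its expected maximum to relative error $\varepsilon$.*

**Remark 1.** Taking the median of $\mathcal O(\ln(1/\zeta))$ runs reduces the error probability to $\zeta$. For a fixed covariance, a design satisfying $\bar{\boldsymbol y}+\kappa_{\rm T}\boldsymbol\sigma\preceq\boldsymbol 0$ then fails with probability at most $\beta+\zeta$, over the disturbance and the algorithm's draws together.

## 5 Application to existing methods

Fix $\beta\le1/4$, take $\boldsymbol\Sigma=I$, and let all margins equal $r=Q^{-1}(\beta/d)$. Then $\beta_{\rm R}\le\beta$. Every shell but the first is empty, so all three estimates of [1] equal $\Psi_d(r)$. Since $r^2=\mathcal O(\ln d)$, the Chernoff bound $1-\Psi_d(r)\le(er^2/d)^{d/2}$ gives $\gamma\ge\exp(\Omega(d\ln d))$. Thus the bounded conservatism observed in [1] does not extend to all inputs.

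By Theorem 1, no formula in the $r_i$ alone can have bounded conservatism. A certified estimator with that property must read a constant fraction of the covariance. Table 1 shows what an almost linear budget allows.

*Table 1. Worst-case performance for fixed $\varepsilon\in(0,1)$, fixed $\beta\le1/4$ and $d\to\infty$.*

| Method | Queries | $\beta_{\rm T}/\beta_{\rm R}$ | $\kappa_{\rm T}/\kappa^*$ |
|---|---|---|---|
| First-order [1] | 0 | unbounded | $\Theta(\sqrt d)$ |
| Boole | 0 | $d$ | $\Theta(\sqrt{\ln d})$ |
| Best certified method | $d^{1+\varepsilon}$ | $\Theta(d^{1-\varepsilon})$ | $\ge(1-o(1))/\sqrt\varepsilon$ |
| Theorems 3 and 5 (Monte-Carlo) | $d^{1+\varepsilon}$ | $\le d^\varepsilon$ | $\le1+\varepsilon$ |

Theorems 1 and 2 concern covariances of unrestricted rank, such as arise when noise enters at many stages. Known low-rank or other structure may permit cheaper certified methods.

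## 6 Conclusion

For certified risk estimates, the product of the query count and the overestimation ratio is of order $d^2$. Allowing a small error probability lowers the exponent to 1, for ratios between any fixed positive power of $d$ and $d/4$. It also makes the optimal safety factor computable within $1+\varepsilon$ in almost linear time.

The dimension required by the proofs is very large, and no advantage is claimed at the sizes tested in [1]. Whether a constant risk ratio is achievable in $d^{1+\varepsilon}$ operations for every $\varepsilon>0$ is not settled here.

## Appendix

We use Chernoff's and Efron–Stein's inequalities, the bound $Q(x')\le Q(x)e^{-(x'^2-x^2)/2}$ for $x'\ge x\ge0$, and the following facts. Here $Z$ is a standard Gaussian vector.

- **(F1)** For closed $K$, $\mathbb E\exp(\operatorname{dist}(Z,K)^2/4)\le1/\mathbb P(Z\in K)$ [14].
- **(F2)** A polynomial $\phi(Z)$ of degree at most $p$ satisfies $\|\phi\|_q\le q^{p/2}\|\phi\|_2$ for $q\ge2$ [15].
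- **(F3)** Let $M$ be a maximum of jointly Gaussian variables with standard deviations at most $\omega$, and let $s\ge0$. If $\mathbb P(M>x)\le Q(z)$, then $\mathbb P(M>x+\omega s)\le Q(z+s)$. Each tail beyond distance $\omega s$ from the median has probability at most $e^{-s^2/2}$, and $\operatorname{Var}M\le\omega^2$ [16].
- **(F4)** If $k$ centred jointly Gaussian variables have pairwise $L^2$ distances at least $\omega$, their expected maximum is at least an absolute constant times $\omega\sqrt{\ln k}$ [16].

**Proof of Theorem 1.** Give the indices independent uniform colours in $\{1,\dots,k\}$. Let $C_{it}=1$ for equal colours and $C_{it}=0$ otherwise. After $T$ queries, join the pairs that were answered 1, and let $n$ be the number of connected components. We claim that
$$\mathbb P(n<d/2)\le\frac{16T}{dk}.\tag{1}$$

Call an index *fresh* while it has taken part in fewer than $k/2$ queries, all answered 0. Given the algorithm's draws, the answers and all other colours, a fresh index has a colour uniform on more than $k/2$ values. A query with a fresh endpoint is therefore answered 1 with probability at most $2/k$.

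In expectation, at most $4T/k$ indices thus receive their first edge while fresh. At most $4T/k$ indices take part in $k/2$ or more queries. If $n<d/2$, more than $d/2$ indices have an edge, so Markov's inequality gives (1).

Take $k=\lfloor d/(4\Gamma)\rfloor\ge d/(8\Gamma)$ and $Q(r_i)=p=1/(10d)$ for all $i$. Then $\beta_{\rm R}\le kp$. The answers are also consistent with giving each component its own colour. There are finitely many partitions, so almost surely a certified estimator is safe on all of them. Hence
$$\beta_{\rm T}\ge1-(1-p)^n\ge0.95\,np.$$
The event $\beta_{\rm T}\le\Gamma\beta_{\rm R}$ therefore forces $n<d/2$. By (1), $T\ge dk/24\ge d^2/(192\Gamma)$.

For the upper bound, split the indices into $\lfloor\Gamma\rfloor$ nearly equal blocks. Read the at most $d^2/\Gamma$ pairs within blocks and return the sum of the block risks. Each block risk is at most $\beta_{\rm R}$. ∎

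**Proof of Theorem 2.** Apply (1) with $k=\lceil32T/d\rceil$. For some colouring, $n\ge d/2$ with probability at least $1/2$. Certification then requires $(1-Q(\kappa_{\rm T}))^{d/2}\ge1-\beta$, which gives $Q(\kappa_{\rm T})\le4\beta/d$. Boole's inequality over the colours gives $\kappa^*\le Q^{-1}(\beta/k)$. ∎

**Proof of Proposition 1.** Compare the all-ones correlation matrix with the matrix in which a uniformly random set of $g$ coordinates are made independent of each other and of the rest. A run on the first matrix touches this set with probability at most $2Tg/d$. Distinguishing the two with success probability $2/3$ thus needs $T\ge d/(6g)$.

For the risk, take $Q(r_i)=p=1/(10d)$ and $g=\lceil2\Gamma\rceil\le3\Gamma$. The two risks are $p$ and at least $0.95gp>\Gamma p$. For the safety factor, take a constant $g$ such that the factor for $g$ independent coordinates exceeds $2Q^{-1}(\beta)$. ∎

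**Lemma 1.** *For $\varepsilon,b\in(0,1)$ there is $c\in(0,b/2]$ such that the following holds for large $d$. Let $X$ be Gaussian with at most $d$ coordinates, covariance $V$ and variances at most 1. Let $W_i\ge0$ be functions of $X$ with $\sum_iW_i\le d^c$, and with $W_i=0$ unless $X_i\ge\varepsilon\sqrt L/2$. If $\mu_i=\mathbb EW_i$ satisfy*
$$\tfrac14\le\sum_i\mu_i\le1,\qquad\sum_{i,t}\mu_i\mu_tV_{it}^2\le d^{-2b},\tag{2}$$
*then $\mathbb P(\max_iX_i\le0)<e^{-L^2}$.*

**Proof of Lemma 1.** Write $X_i=\bar X_i+\langle v_i,Z\rangle$ with $|v_i|\le1$. Let $K$ be the set of values of $Z$ for which all $X_i\le0$. Suppose $\mathbb P(Z\in K)\ge e^{-L^2}$. By (F1) and Jensen's inequality, $\mathbb E\operatorname{dist}(Z,K)^2\le4L^2$.

Put $f=\sum_iW_iv_i$, $g=\sum_iW_i\bar X_i$, $\theta=\varepsilon/64$ and $\rho=1-\theta$. Let $\mathcal T\phi(z)=\mathbb E\phi(\rho z+\sqrt{1-\rho^2}Z)$. This operator is self-adjoint and multiplies the Hermite component of degree $j$ by $\rho^j$.

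For fixed $z'\in K$, the function $g+\langle f,z'\rangle$ is everywhere non-positive. So is $\mathcal Tg+\langle\mathcal Tf,z'\rangle$. Evaluating at $z$, with $z'$ its nearest point in $K$, gives
$$\mathcal Tg(z)+\langle\mathcal Tf(z),z\rangle\le|\mathcal Tf(z)|\operatorname{dist}(z,K).$$
Taking expectations,
$$\mathbb E\sum_iW_iX_i-\theta\,\mathbb E\langle f,Z\rangle\le2L\,\|\mathcal Tf\|_2.\tag{3}$$
The first term is at least $\varepsilon\sqrt L/8$. Also
$$\mathbb E\langle f,Z\rangle\le3\sqrt L+d^c\sum_i\mathbb E\big(\langle v_i,Z\rangle-3\sqrt L\big)_+\le4\sqrt L.$$
The left side of (3) is therefore at least $\varepsilon\sqrt L/16$.

We show that the right side tends to zero. By (2), the matrix $\sum_t\mu_tv_tv_t^{\rm T}$ has Frobenius norm at most $d^{-b}$. Cauchy–Schwarz then gives
$$\mathbb E\langle v_i,f\rangle^2\le d^c\sum_t\mu_t\langle v_i,v_t\rangle^2\le d^{c-b}.$$
Let $q=8/b$ and $p=\lceil2cL/\theta\rceil$, and let $f_0$ be the projection of $f$ onto Hermite degrees at most $p$. By (F2),
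$$\|f_0\|_2^2=\mathbb E\langle f,f_0\rangle\le d^c\,\mathbb E\max_i|\langle v_i,f_0\rangle|\le d^{c+1/q}q^{p/2}d^{(c-b)/2}.$$
Choose $c$ with $c\,(3/2+\theta^{-1}\ln q)\le b/8$. The last expression is then at most $\sqrt q\,d^{-b/4}$. Hence
$$\|\mathcal Tf\|_2^2\le\|f_0\|_2^2+\rho^{2p}d^{2c}\le\sqrt q\,d^{-b/4}+d^{-2c},$$
which contradicts (3) for large $d$. ∎

**Proof of Proposition 2.** Fix $k=d^{a/4}$. We prove the following by induction on $h$. For all fixed $\varepsilon,\alpha\in(0,1)$, vectors with $m<k^h$ have a test satisfying (a) and (b) that takes at most $(m+1)k^2d^\alpha$ steps and adds at most $kd^\alpha$ coordinates to any list. The proposition follows with $\alpha=a/2$ and a constant $h>4/a$.

If $m=0$, answer LOW. This covers $h=0$. For the induction step, let $b=\alpha/16$ and take $c$ from Lemma 1. Put $J=\lceil2/c\rceil$ and $D=d^{1/J}$, so that $D\le d^{c/2}\le d^{b/4}$.

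*Sparsification.* Call two indices, possibly equal, neighbours if their current conditional covariance exceeds $L^{-3}$ in absolute value. Draw $\lceil kL^3\rceil$ uniform indices. If some index neighbours more than a fraction $1/(2k)$ of them, reveal it and repeat with a new sample. Otherwise stop. Allow at most $\lceil4kL^6\rceil+1$ iterations.

By Chernoff's inequality, outside a negligible event each revealed index has at least $m/(4k)$ neighbours, and on stopping every index has at most $m/k$. Each such reveal lowers the trace of the covariance, initially at most $m$, by at least $m/(4kL^6)$. The loop therefore stops in time.

Let $N(i)$ be the neighbourhood of $i$ at this moment. It stays fixed from now on. If the loop fails to stop, or more than $m/k$ neighbours of one index are later found, answer HIGH. We ignore this negligible failure of sparsification below.

*Ranks.* Give each index an independent uniform mark in $[0,1]$, and put $q_j=D^j/d$ for $0\le j\le J$. Let $S_0=\emptyset$. For $j\ge1$, let $S_j$ contain the indices of mark at most $q_j$. The *rank* of $i$ is the least $j$ with $i\in S_j$. Define
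$$s_j=\frac{J+j}{2J}\,\varepsilon\sqrt L.$$

*Trials.* A trial for an index $i$ of rank $j$ makes a copy $X'$ and reveals $X'_i$. It fails if $X'_i\le s_j$. Otherwise it runs stages $\ell=1,\dots,j-1$ on this same copy. Stage $\ell$ scans $S_\ell$ and applies the test of level $h-1$, with parameters $\varepsilon/(2J)$ and $\alpha/2$, to
$$(X'_t-s_\ell)_{t\in N(i)\cap S_\ell}.$$
The trial fails at the first answer HIGH. If it never fails, it succeeds, and we say that it reaches stage $j$.

*Rounds.* A *sweep* runs one independent trial for every index. Its *load* is the sum of $|S_\ell|$ over the stages executed. If a load is about to exceed $L^9Dm$, the test answers HIGH by *overflow*.

A *round* consists of $n=\lceil L^2\rceil$ sweeps. If no trial succeeds, the test answers LOW. Otherwise it takes the index of the first successful trial and reveals that coordinate of $X$ itself. After $\lceil d^{3b}\rceil$ rounds without an answer, the test answers HIGH.

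*Cost.* The number of steps is
$$\mathcal O\big(mk^2L^9+d^{3b}nL^9Dm\,k^2d^{\alpha/2}\big)\le mk^2d^\alpha.$$
Any list grows by $\mathcal O(kL^6+d^{3b}+Jkd^{\alpha/2})\le kd^\alpha$.

In the rest of the proof we run the process without the overflow rule. That rule can only change an answer to HIGH, and we bound its probability when proving (a).

*Two estimates for trials.* Let $\mathcal F$ be the history at the start of a round, including the marks. For $0\le\ell<j$, define
$$\mathcal U_{j,\ell}=\{i\text{ of rank }j:\ X_i>s_j,\ \ X_t\le s_j\text{ for all }t\in N(i)\cap S_\ell\}.$$
For $i$ of rank $j$ and $1\le\ell\le j$,
$$\mathbb P(\text{trial }i\text{ reaches stage }\ell\mid\mathcal F)\le2\,\mathbb P(i\in\mathcal U_{j,\ell-1}\mid\mathcal F)+\mathrm{negl}.\tag{4}$$
This is immediate for $\ell=1$. For $\ell>1$, apply (b) to stage $\ell-1$, conditionally on the trial so far, and use $s_{\ell-1}+\varepsilon\sqrt L/(2J)=s_\ell\le s_j$.

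Next,
$$\sum_i\mathbb P(\text{trial }i\text{ succeeds}\mid\mathcal F)\ge\mathbb P(M>s_J\mid\mathcal F)-\mathrm{negl}.\tag{5}$$
To see this, for $i$ of rank $j$ let $G_i$ be the event that $X_i>s_j$ and $\max_{S_\ell}X\le s_\ell$ for all $\ell<j$. By (a), trial $i$ succeeds with probability at least $\mathbb P(G_i\mid\mathcal F)-\mathrm{negl}$. If $M>s_J$, take the least $j$ with $\max_{S_j}X>s_j$. A maximiser $i$ over $S_j$ has rank $j$, and $G_i$ holds. This proves (5).

*Property (b).* Consider any round. If $\mathbb P(M>s_J\mid\mathcal F)\ge1/2$, then by (5) the round answers LOW with probability at most $e^{-n/3}$. Otherwise, since the trials are independent of $X$ given $\mathcal F$,
$$\mathbb P(\text{LOW in this round}\mid\mathcal F)\le2\,\mathbb P(\text{LOW in this round},\ M\le s_J\mid\mathcal F).$$
Summing over the rounds gives (b), because $s_J=\varepsilon\sqrt L$.

*Property (a), first part: the sets $\mathcal U_{j,\ell}$ are small.* Condition on the history at the end of sparsification. We may assume $\mathbb P(M\le0)\ge e^{-L^2}$, since otherwise (a) holds. Use $v_i$ and $K$ as in Lemma 1. By (F1), $\operatorname{dist}(Z,K)^2\le8L^2$ outside a negligible event.

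Suppose that $p=\lceil9L^2\rceil$ distinct, pairwise non-neighbouring indices all have $X_i\ge1$, and let $v$ be the sum of their vectors. Then $\langle v,Z-z'\rangle\ge p$ for every $z'\in K$, while $|v|^2\le p+p^2L^{-3}$. This forces $\operatorname{dist}(Z,K)^2>8L^2$. So, outside a negligible event, $E_j=\{i:X_i>s_j\}$ contains at most $9L^2$ pairwise non-neighbouring indices.

Fix such an $X$; the marks are independent of it. Given $\ell<j$, call $i\in E_j$ *poor* if it has fewer than $L^2/q_\ell$ other neighbours in $E_j$. Greedy selection of non-neighbours shows that at most $18L^4/q_\ell$ indices are poor. The number of poor indices in $S_j$ is thus binomial with mean at most $18L^4D^{j-\ell}$.

For $\ell=0$, every index of $E_j$ is poor. For $\ell\ge1$, an index that is not poor has no neighbour in $E_j\cap S_\ell$ with probability at most $e^{-L^2}$. By Chernoff's inequality, the event $G$ that
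$$|\mathcal U_{j,\ell}|\le L^5D^{j-\ell},\qquad|S_\ell|\le L^3\max(1,mq_\ell)\qquad(0\le\ell<j\le J)$$
has negligible complement. Call a round *regular* if $\mathbb P(G^c\mid\mathcal F)\le\mathbb P(G^c)^{1/2}$. By Markov's inequality, all rounds are regular outside a negligible event.

*Second part: overflow is unlikely.* On $G$ we have $|S_\ell|\,|\mathcal U_{j,\ell-1}|\le L^8Dm$ for $1\le\ell<j$. By (4), a sweep in a regular round has expected load at most $3J^2L^8Dm$. Its trials are conditionally independent and each contributes at most $Jm$. Chernoff's inequality makes overflow negligible.

*Third part: exhausting the rounds.* Let $\mathcal L=\bigcup_j\mathcal U_{j,j-1}$ on $G$, and $\mathcal L=\emptyset$ otherwise. This random set does not depend on the round, and $|\mathcal L|\le B:=JL^5D$.

At the start of a round, let $V$ be the conditional covariance and $\pi_i=\mathbb P(i\in\mathcal L\mid\mathcal F)$. Let $\nu_i$ be the conditional probability that the round reveals coordinate $i$ of $X$, and put $\mu_i=\min(\nu_i,2n\pi_i)$. In a regular round, (4) gives $\nu_i\le\mu_i+\mathrm{negl}$.

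Call the round *spread* if (2) holds. Lemma 1 then applies to the conditional law, with $W_i=(\mu_i/\pi_i)\mathbf 1\{i\in\mathcal L\}$ and $0/0=0$, because $\sum_iW_i\le2nB\le d^c$. Applying it at the first spread round gives
$$\mathbb P(M\le0,\ \text{some round is spread})\le e^{-L^2}.$$

It remains to bound the probability that all $\lceil d^{3b}\rceil$ rounds take place and are regular but not spread. Define the potential
$$\Phi=1+\sum_i\pi_iV_{ii}\le B+1,$$
and set it to zero after an answer LOW. The choice of the revealed index $t$ is independent of $X$ given $\mathcal F$. Revealing it preserves each $\pi_i$ in expectation and lowers $V_{ii}$ by at least $V_{it}^2$. The expected decrease of $\Phi$ is therefore at least
$$\Big(1-\sum_t\nu_t\Big)+\sum_{i,t}\pi_i\nu_tV_{it}^2.$$

In a regular round that is not spread, either $\sum_i\mu_i<1/4$ and the first term is at least $1/2$, or the second term exceeds $d^{-2b}/(2n)$. From any history, the expected number of further consecutive such rounds is thus at most $R_0=2n(B+1)d^{2b}$. Each block of $\lceil2R_0\rceil$ such rounds is completed with conditional probability at most $1/2$. There are more than $L^2$ blocks, so the probability of completing them all is negligible. This proves (a). ∎

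**Proof of Theorem 3.** Let $a=\varepsilon/100$, $X_i=\xi_i-r_i$ and $M=\max_iX_i$. Put
$$r=\min_ir_i,\qquad r_*=\max(r,12\sqrt L),\qquad\omega=\frac{12\sqrt L}{r_*},\qquad\delta=a\omega\sqrt L,$$
and let $\beta^-=\mathbb P(M>-\delta)$.

*Shifting the threshold.* We first show that
$$\beta^-\le d^{73a}\beta_{\rm R}.\tag{6}$$
Let $\rho=1-\delta/(3r_*)$ and let $\xi'$ be an independent copy of $\xi$. If $r_i\le3r_*$, $\xi_i>r_i-\delta$ and $\xi'_i\ge12\sqrt{aL}$, then
$$\rho\xi_i+\sqrt{1-\rho^2}\,\xi'_i>(r_i-2\delta)+2\delta=r_i.$$
The vector $\rho\xi+\sqrt{1-\rho^2}\,\xi'$ has the law of $\xi$. Choosing $i$ as a function of $\xi$ shows that the indices with $r_i\le3r_*$ contribute at most $\beta_{\rm R}/Q(12\sqrt{aL})=d^{72a+o(1)}\beta_{\rm R}$ to $\beta^-$. The others contribute at most $dQ(2r_*)\le Q(r_*)\le\beta_{\rm R}$. This proves (6).

*Distant pairs.* Now let $N(i)=\{t:1-C_{it}^2\le\omega^2\}$. If $t\notin N(i)$, then $\omega<1$, so $r_*=r$ and $x:=r-\delta\ge r/2$. Also $1-C_{it}\ge\omega^2/2$. Considering $\xi_i+\xi_t$ gives
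$$\mathbb P(X_i>-\delta,\ X_t>-\delta)\le Q\Big(x\sqrt{\tfrac2{1+C_{it}}}\Big)\le Q(x)e^{-x^2\omega^2/8}\le d^{-9/2}\beta^-.\tag{7}$$

*The estimator.* Draw marks and ranks as above, with $J=\lceil1/a\rceil$ and $D=d^{1/J}$. Put $s_j=-\delta+j\delta/J$. For $i$ of rank $j$, let $p_i=Q(r_i+s_j)$, and let $\Lambda=\sum_ip_i\le d\beta^-$.

A trial draws $i$ with probability $p_i/\Lambda$. In a new hidden vector, it draws $X_i$ conditionally on $X_i>s_j$, where $j$ is the rank of $i$. At stages $\ell=1,\dots,j-1$, it applies Proposition 2, with parameters $a/J$ and $a$, to
$$\big((X_t-s_\ell)/\omega\big)_{t\in N(i)\cap S_\ell}.$$
These coordinates have conditional variance at most 1. The trial fails at the first HIGH and otherwise succeeds. Repeat trials until one succeeds, let $H$ be their number, and return $\min(1,2L\Lambda/H)$.

*Accuracy.* Let $u$ be the success probability given the marks. Since $s_J=0$, the argument for (5), together with (6), gives
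$$\Lambda u\ge\beta_{\rm R}-\Lambda\cdot\mathrm{negl}\ge\beta_{\rm R}/2.$$
Let $w_{j,\ell}/\Lambda$ be the probability, given the marks, that a trial has rank $j$ and reaches stage $\ell$. Define $\mathcal U_{j,\ell}$ as before, with the present $s_j$ and $N(i)$. The argument for (4) gives
$$w_{j,\ell}\le2\,\mathbb E\big[|\mathcal U_{j,\ell-1}|\ \big|\ \text{marks}\big]+\Lambda\cdot\mathrm{negl}.$$

Fix $X$ with $n\ge1$ coordinates above $s_j$, all neighbours of each other. For $\ell\ge2$, the mean of $|\mathcal U_{j,\ell-1}|$ over the marks is at most
$$nq_j(1-q_{\ell-1})^{n-1}\le q_j/q_{\ell-1}=D^{j-\ell+1}.$$
For $\ell=1$ the same bound follows from $n\le d$. Such $X$ have probability at most $\beta^-$. By (7), all other $X$ contribute at most $d^{-3/2}\beta^-$. Hence $\mathbb Ew_{j,\ell}\le3D^{j-\ell+1}\beta^-$.

With probability $1-o(1)$, the marks therefore satisfy
$$w_{j,\ell}\le LD^{j-\ell+1}\beta^-,\qquad|S_\ell|\le2D^\ell\qquad(1\le\ell\le j\le J).$$
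Fix such marks. Then $\Lambda u=\sum_jw_{j,j}\le JLD\beta^-$. The geometric variable $H$ lies in $[1/(Lu),L/u]$ with probability $1-o(1)$. In that case, by (6), the output lies in $[\beta_{\rm R},d^{75a}\beta_{\rm R}]$.

*Cost.* One trial takes $\mathcal O(L+LDd^{1+a}\beta^-/\Lambda)$ steps in expectation, including the draw of $i$. Also $\mathbb EH\le2\Lambda/\beta_{\rm R}$. By Wald's identity and (6), the expected total is at most $d^{1+76a}$ steps, each costing $\mathcal O(d^{3a})$ operations.

Stop a run after $d^{1+90a}$ operations and return 1 if it has not finished. It remains correct with probability $1-o(1)$. The median of $\lceil L^2\rceil$ independent runs proves the theorem. ∎

**Proof of Theorem 4.** Keep each index independently with probability $q=d^{\varepsilon/2}/\Gamma$. Let $\beta(S)$ be the risk of the retained set $S$, let $\mu=\mathbb E\beta(S)\ge q\beta_{\rm R}$, and let $p=\max_iQ(r_i)\le\beta_{\rm R}$.

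The differences $\beta(S)-\beta(S\setminus\{i\})$ lie in $[0,p]$. They are probabilities of disjoint failure events, so their sum is at most $\beta(S)$. Efron–Stein's inequality gives $\operatorname{Var}\beta(S)\le p\mu$. With probability at least $1-1/L$,
$$\beta(S)\ge\mu-\sqrt{Lp\mu}\ge(\mu-Lp)/2.$$

Also $qd/2\le|S|\le2qd$ with probability $1-o(1)$; return 1 if this fails. Otherwise apply Theorem 3 to $S$ with exponent $\varepsilon/4$, obtaining $\hat\beta$, and return $\min(1,(2\hat\beta+Lp)/q)$. With probability $1-o(1)$, this lies between $\beta_{\rm R}$ and $(2d^{\varepsilon/4}+L)\beta_{\rm R}/q\le\Gamma\beta_{\rm R}$. At most $2qd^{1+\varepsilon/4}\le d^{1+\varepsilon}/\Gamma$ queries are made. ∎

**Proof of Theorem 5.** We obtain success probability $1-o(1)$ in $\mathcal O(d^{1+\varepsilon/2})$ operations. The median of $\lceil L^2\rceil$ runs then gives the statement.

*Sampling the maximum.* Let $\xi$ be any centred Gaussian vector, $M=\max_i\xi_i$ and $w=\mathbb EM$. Choose $k=\lceil d^{\varepsilon/8}\rceil$ pivots in turn, each of largest conditional variance given the earlier ones. This partial Cholesky factorisation costs $\mathcal O(dk^2)$ operations. Afterwards a conditional covariance entry costs $\mathcal O(k)$.

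Let $\omega$ be the largest remaining conditional standard deviation. The pivots have pairwise $L^2$ distances at least $\omega$, so (F4) gives $\omega\sqrt L=\mathcal O(w/\sqrt\varepsilon)$. Fix $\theta\in(0,\varepsilon/8]$, depending only on $\varepsilon$, such that
$$t:=4\theta\omega\sqrt L\le\varepsilon w/36.$$

Sample the pivots, and let $x_0$ be the largest conditional mean. If $\omega=0$, return $\hat M=x_0=M$. Otherwise use Theorem 3, with exponent $\theta^2$, to estimate the conditional probability of $M>x_0+jt$ for $0\le j\le\lceil1/\theta\rceil$. Coordinates of zero conditional variance cannot exceed these levels, so replace them by duplicates of another coordinate. Let $\hat M$ be the first level with estimate at most $1/4$, or the last level if there is none.

Suppose the estimates are correct, and let $\mathfrak m\ge x_0$ be the conditional median of $M$. The last level has risk at most $d^{-7}$, so some level qualifies and $\hat M\ge\mathfrak m$. If $\hat M>x_0$, the risk at $\hat M-t$ exceeds $d^{-\theta^2}/4>d^{-8\theta^2}$, and (F3) gives $\hat M\le\mathfrak m+2t$. Applying (F3) once more,
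$$\mathbb P(|\hat M-M|>3t)\le3d^{-8\theta^2}.\tag{8}$$
Each sample costs $\mathcal O(kd^{1+\theta^2})$ operations.

*Part (ii).* Subtract $\xi_1$ from every coordinate, which leaves $w$ unchanged. Since $w\ge\mathbb E\max(0,\xi_i-\xi_1)$, all variances are now at most $2\pi w^2$. By (F3), so is $\operatorname{Var}M$. By (8) and Chebyshev's inequality, the average of $\lceil L\rceil$ samples of $\hat M$ is within $\varepsilon w$ of $w$ with probability $1-o(1)$.

*Part (i).* Now $\xi$ has unit variances. Let $z=Q^{-1}(\beta)>1/2$. Then $z\le\kappa^*\le z+\sqrt{2L}$, and by (F3),
$$\mathbb P(M>\kappa^*+s)\le Q(z+s)\le\beta e^{-s^2/2}\qquad(s\ge0).\tag{9}$$

Suppose first that $z\ge\theta\sqrt L$, and put $s=\varepsilon z/2$. Apply Theorem 3, with exponent $\varepsilon^2\theta^2/8$, at the boundedly many levels $z+js\le z+\sqrt{2L}+2s$, $j\ge0$. Return the first level with estimate at most $\beta$. If the estimates are correct, it is at least $\kappa^*$. By (9), it is at most $\kappa^*+2s\le(1+\varepsilon)\kappa^*$.

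Suppose instead that $z<\theta\sqrt L$. Put $\beta_1=Q(z+\varepsilon/8)$ and $\beta_2=Q(z+\varepsilon/4)$. Both $\beta_1/\beta$ and $\beta_2/\beta_1$ are at most $e^{-\varepsilon^2/128}$, and $\beta_2\ge d^{-\theta^2}$ for large $d$. Draw $n=\lceil d^{2\theta^2}\rceil$ samples of $\hat M$, and return $3t$ plus the $\lceil n\beta_1\rceil$-th largest.

By (8), with probability $1-o(1)$ every sample is within $3t$ of its coupled true maximum. By (9), the identity $\mathbb P(M>\kappa^*)=\beta$ and Chernoff's inequality, the same order statistic of the true maxima lies in $[\kappa^*,\kappa^*+\varepsilon/4]$ with probability $1-o(1)$. The output then lies in $[\kappa^*,\kappa^*+\varepsilon/4+6t]$.

Finally, $\kappa^*$ is at least the median of $M$ and $\operatorname{Var}M\le1$, so $w\le\kappa^*+1\le3\kappa^*$. Hence $\varepsilon/4+6t\le\varepsilon\kappa^*$. ∎
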